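\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{itemsep=0.5ex,topsep=1ex,label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gq}{\mathrm{Gq}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eu}{\mathfrak{e}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\title{Singular Value Problems on Generalized Quadratic Matrix Manifolds:\\ Global Convergence without Spectral Gaps}
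\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two nonconvex problems on the manifold $\Gq(P,Q)$ of real $n\times p$ solutions of $X^\top QX=P$, for nonsingular $P$ and $Q$ of a common symmetry type, symmetric or skew-symmetric.
The first is to construct a point with prescribed singular values.
The second is to minimize a convex, not necessarily symmetric, function of the ordered logarithmic singular values.
Suppose that the singular values of $P$ and $Q$, and the squared singular values of the initial point and of the target or a minimizer, lie in $[1/\kappa,\kappa]$.
We give a deterministic trust-region method that solves the first problem to accuracy $\varepsilon$, or certifies that it is infeasible, in $(n\kappa)^{O(1)}\log(1/\varepsilon)$ iterations.
No eigenvalue gap, genericity, or strict feasibility is assumed.
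Combined with cutting planes, the method solves the second problem globally in $(n\kappa)^{O(1)}\log^2(1/\varepsilon)$ iterations, with accuracy relative to the Lipschitz constant.
The iterations are counted in exact arithmetic. They let $P$ and $Q$ vary, and the output lies on the original manifold.
We also obtain a square-root stability bound with a polynomial constant, and a construction for Horn's problem on sums of real symmetric matrices in $n^{O(1)}\log(1/\varepsilon)$ iterations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix $P\in\mathrm{GL}(p)$ and $Q\in\mathrm{GL}(n)$ with $P^\top=\varrho P$ and $Q^\top=\varrho Q$ for a sign $\varrho$, and assume that
\begin{equation*}
\Gq(P,Q)=\{X\in\R^{n\times p}:X^\top QX=P\}
\end{equation*}
is nonempty.
Peng and Gao~\cite{PG} developed the Riemannian geometry of this manifold, which unifies the Stiefel manifold with its generalized, indefinite, and symplectic variants.
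Their solvers reached a common objective value in each trace minimization test, and they asked for convergence guarantees in the unbounded cases.
This paper is about guarantees of global optimality.

Let $\beta(X)\in\R^p$ list the logarithms of the eigenvalues of $X^\top X$ in decreasing order.
We study the inverse problem
\begin{equation}\label{eq:inverse}
\text{find } X\in\Gq(P,Q)\ \text{ such that }\ \beta(X)=b,
\end{equation}
and, for a convex function $\varphi$ on $\R^p$, the minimization problem
\begin{equation}\label{eq:min}
\min_{X\in\Gq(P,Q)} f(X)=\varphi(\beta(X)).
\end{equation}
For $p=n$ and symmetric positive-definite (SPD) $P$ and $Q$, problem~\eqref{eq:inverse} is the constructive form of the multiplicative Horn problem.
For $p=n$ and $Q$ the standard symplectic matrix, it asks for an SPD matrix $XX^\top$ with given eigenvalues and given symplectic eigenvalues.
Problem~\eqref{eq:min} includes minimizing the condition number, minimizing or maximizing any one singular value, and maximizing the ratio of two consecutive ones.
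Weights are covered as well.
For SPD $A$ and $B$, the map $X\mapsto A^{1/2}XB^{-1/2}$ changes the pair $(P,Q)$ and turns the eigenvalues of the pencil $(X^\top AX,B)$ into squared singular values.
Thus $\varphi(b)=\sum_ie^{b_i}$ gives the objective $\tr(X^\top AX)$ of~\cite{PG}.

There are three obstacles to a fast global method.
First, ordered singular values are not smooth, and their second derivatives grow like the reciprocal of the nearest gap.
The target may have repeated entries, so the gaps cannot be kept open.

Second, the map $\beta$ can have exponentially many critical configurations.
Knowing that none of them is a spurious local extremum gives no complexity bound, since the curvature available for leaving them might be tiny.

Third, the scaling algorithms for Horn's additive problem minimize a geodesically convex potential attached to a linear moment map.
The relation $X^\top QX=P$ is nonlinear and in general indefinite, and those algorithms do not apply to it directly.

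We overcome these obstacles by treating $P$ and $Q$ as variables and by measuring steps in a norm adapted to the current gaps.
Let $\kappa\ge2$ be as in the abstract.
The paper makes the following contributions.
\begin{enumerate}
\item We give a trust-region method for~\eqref{eq:inverse} that converges linearly from every initial point within the bound $\kappa$.
In $(n\kappa)^{O(1)}\log(1/\varepsilon)$ iterations it produces an $\varepsilon$-solution on $\Gq(P,Q)$ or an exact linear inequality proving infeasibility.
As a consequence, \eqref{eq:min} is solved globally in $(n\kappa)^{O(1)}\log^2(1/\varepsilon)$ iterations (Theorems~\ref{thm:main} and~\ref{thm:Gq}).
\item We prove a stability bound.
If the logarithmic spectra of $Q$, $X^\top X$, and $X^\top QX$ are within $r$ of an attainable triple, and both triples obey the bound $\kappa$, then a change of $(Q,X)$ of size $(n\kappa)^{O(1)}\sqrt r$ attains that triple (Theorem~\ref{thm:main}).
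The exponent $1/2$ is optimal.
\item We show that small trust regions for the Cayley and polar retractions of~\cite{PG} contain steps that reduce the optimality gap of~\eqref{eq:min} by a definite factor (Corollary~\ref{cor:retraction}).
Unlike (a) and (b), this factor depends on the gaps between distinct eigenvalues of $P$ and of $Q$.
\end{enumerate}
An iteration consists of three eigendecompositions, one trust-region subproblem in $O(n^2)$ variables, and polynomially many elementary operations, all performed exactly.

Section~\ref{sec:prelim} sets the notation.
Section~\ref{sec:local} introduces the local norm and shows that almost critical points are close to critical ones.
Section~\ref{sec:valid} turns semidefinite Hessians into global inequalities.
Section~\ref{sec:method} presents the method and the main theorems, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Existing Guarantees}
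\label{sec:existing}

Riemannian gradient methods on the symplectic Stiefel manifold have critical accumulation points~\cite{GSAS}, and the general bounds of Boumal et al.~\cite{BAC} concern approximate critical points.
Local minimizers are known to be global for symplectic trace minimization~\cite{SAGS} and in the local Lidskii theorems of Massey et al.~\cite{MRS}.
Some restriction on the objective is needed, because the unbalanced Procrustes problem is NP-hard~\cite{Shu}.

Fulton~\cite{Fulton} surveys the solvability of Horn's problem.
Its equivalence with the multiplicative problem is due to Klyachko~\cite{Klyachko} and, for real matrices, to Alekseev et al.~\cite{AMW}.
Li and Mathias~\cite{LM} give necessary inequalities for indefinite congruences.
On the constructive side, Franks~\cite{Franks} solves the additive problem in time polynomial in $1/\varepsilon$.
The second-order scaling methods of~\cite{AGLOW,BFGOWW} are polylogarithmic in $1/\varepsilon$, but they treat uniform marginals or depend on a margin parameter.
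Do\u{g}an et al.~\cite{DSW} minimize convex functions on moment polytopes by mirror descent.
Table~\ref{tab:existing} compares selected results.
Our stability bound is an analogue of the polynomial solutions of the Paulsen problem~\cite{KLLR,HM}, which are proved by scaling.

\begin{table}[htb]
\centering\small
\caption{Selected guarantees and their dependence on the accuracy.}
\label{tab:existing}
\begin{tabular}{@{}llll@{}}
\toprule
Refs & Problem & Output & Dependence on $\varepsilon$\\
\midrule
\cite{GSAS} & smooth, symplectic Stiefel & critical point & asymptotic\\
\cite{BAC} & smooth, general manifold & approximate critical point & $\mathrm{poly}(1/\varepsilon)$\\
\cite{Franks} & additive Horn & approximate solution & $\mathrm{poly}(1/\varepsilon)$\\
this work & \eqref{eq:inverse}, additive Horn & approximate solution & $\log(1/\varepsilon)$\\
this work & \eqref{eq:min} & approximate global minimizer & $\log^2(1/\varepsilon)$\\
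\bottomrule
\end{tabular}
\end{table}

Several ideas below are borrowed.
The study of Hessians at block-diagonal configurations goes back to Horn~\cite{Horn}, and the tangent space test for Schubert intersections is the one used by Belkale~\cite{Belkale}.
Lemma~\ref{lem:deform} adapts the deformation arguments of~\cite{Rouviere,AMW,EL}.
The algorithm is modeled on short-step path following~\cite{NN}.

\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Notation}

A \emph{form} is a real nonsingular matrix $F$ with $F^\top=\varrho F$.
Put $\iota=1$ if $\varrho=1$ and $\iota=\mathrm i$ if $\varrho=-1$.
By the eigenvalues and eigenvectors of a form we mean those of the Hermitian matrix $\iota F$.
If $\varrho=-1$, the eigenvectors for $x$ and $-x$ are chosen conjugate.
The vector $\lambda(F)$ consists of two decreasing \emph{runs}: the logarithms of the positive eigenvalues, followed by the logarithms of the moduli of the negative ones.
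For an SPD matrix $G$, the vector $\lambda(G)$ is the single run of its logarithmic eigenvalues.
Ostrowski's theorem~\cite[Thm.~4.5.9]{HJ} and the minimax principle give, for invertible $B$,
\begin{equation}\label{eq:ostrowski}
\|\lambda(B^\top FB)-\lambda(F)\|_\infty,\ \ \|\beta(BX)-\beta(X)\|_\infty,\ \ \|\beta(XB)-\beta(X)\|_\infty\ \le\ \|\beta(B)\|_\infty .
\end{equation}

Until Section~\ref{sec:fixed}, only the sizes and congruence classes of $P$ and $Q$ are fixed.
A \emph{configuration} is a pair $\omega=(Q,X)$ such that $Q$ and $P:=X^\top QX$ are forms in these classes.
The configurations form an open subset $\cM$ of the vector space $\cE=\{(E,Z)\in\R^{n\times n}\times\R^{n\times p}:E^\top=\varrho E\}$.
We write
\begin{equation*}
G=X^\top X,\qquad z(\omega)=(\alpha,\beta,\gamma)=(\lambda(Q),\lambda(G),\lambda(P))\in\R^\nu,\qquad \nu=n+2p .
\end{equation*}
For $\varrho=-1$, the two runs of $\alpha$ coincide, as do those of $\gamma$.
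In that case all vectors in $\R^\nu$ and all index sets are required to have this symmetry.
Let $\cW$ be the cone of vectors whose runs are weakly decreasing.
Unmarked vector norms are Euclidean.

For $\kappa\ge2$, we call $\omega$ \emph{$\kappa$-bounded} if $\|z(\omega)\|_\infty\le\log\kappa$.
The symbols $\Lambda,\Lambda_1,\dots$ denote quantities $(n\kappa)^c$ with absolute constants $c>0$, and $a\lesssim b$ means $a\le\Lambda b$.
A quantity is \emph{small} if it is at most $(n\kappa)^{-c}$ for a sufficiently large absolute constant $c$.
None of these constants depends on the scale $\eta$ introduced in Section~\ref{sec:local}.

\subsection{Cuts and Split Configurations}

For $d=(d^\alpha,d^\beta,d^\gamma)\in\R^\nu$, set
\begin{equation*}
\ell_d(\alpha,\beta,\gamma)=\langle d^\alpha,\alpha\rangle+\langle d^\beta,\beta\rangle-\langle d^\gamma,\gamma\rangle,\qquad h_d=\ell_d\circ z .
\end{equation*}
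If $d$ is the indicator of $\cI\subseteq\{1,\dots,\nu\}$, we write $\ell_\cI$ and $h_\cI$.
A \emph{cut} is a functional $\pm\ell_\cI$. It is \emph{valid} if it is nonnegative on $z(\cM)$.
Where $Q$, $G$, and $P$ have simple spectra, $z$ is smooth.
Its derivatives are taken in the vector space $\cE$.

\begin{definition}
A configuration with simple spectra is \emph{split} along disjoint sets $\cI_1,\dots,\cI_m$ if there are orthogonal decompositions $\R^p=\bigoplus_{a=0}^mV_a$ and $\R^n=\bigoplus_{a=0}^mW_a$ with the following properties.
For all $a$, we have $QW_a=W_a$ and $XV_a\subseteq W_a$.
For $a\ge1$, we have $XV_a=W_a$, and $\cI_a$ is the set of positions in $z$ of the eigenvalues of $Q|_{W_a}$, $G|_{V_a}$, and $P|_{V_a}$.
\end{definition}

For $a\ne b$, let $\cE_{ab}$ consist of the pairs $(E,Z)$ supported on the blocks $(a,b)$ and $(b,a)$.
Let $\cE_{\rm diag}$ consist of the block-diagonal pairs.

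\begin{lemma}\label{lem:split}
Let $\omega$ be split along $\cI_1,\dots,\cI_m$.
Let $d$ equal $t_a$ on $\cI_a$ and $t_0=0$ elsewhere.
\begin{enumerate}
\item $h_d(\omega)=0$ and $\D h_d(\omega)=0$.
\item The subspaces $\cE_{\rm diag}$ and $\cE_{ab}$ are mutually orthogonal for $\D^2h_d(\omega)$.
\item Near $\omega$, we have $h_d=0$ on $\omega+\cE_{\rm diag}$, and $h_d=(t_a-t_b)h_{\cI_a}$ on $\omega+\cE_{ab}$ for $a\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking determinants in a square diagonal block of $X^\top QX=P$ gives $h_{\cI_a}=0$.
Near $\omega$, a perturbation in $\cE_{\rm diag}$ preserves the splitting, and one in $\cE_{ab}$ only merges the blocks $a$ and $b$.
This proves (c).
Multiplying both $V_a$ and $W_a$ by a sign $s_a$ defines a group of linear symmetries of $z$ that fix $\omega$.
The group acts trivially on $\cE_{\rm diag}$ and by the distinct characters $s_as_b$ on the spaces $\cE_{ab}$.
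Together with (c), this gives (a) and (b).
\end{proof}

\section{Local Geometry of the Spectral Map}
\label{sec:local}

This section defines a norm in which the derivatives of $z$ have a common bound.
It then proves an error bound for critical points and deduces a gap in the spectrum of their Hessians.

\subsection{The Local Norm}

Fix $0<\eta\le1/\kappa$.
We call $\omega$ \emph{regular} if $\|z(\omega)\|_\infty<\log\kappa$ and the eigenvalues of each of $Q$, $G$, $P$ differ pairwise by more than $\eta$.
Let $M\in\{Q,G,P\}$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $u_i$.
For a complex matrix $B$, put $B_{ij}=u_i^*Bu_j$ and
\begin{equation*}
\|B\|_M^2=\sum_{i,j}\frac{|B_{ij}|^2}{\eta(\eta+|\mu_i-\mu_j|)},\qquad
[B]_M^2=\sum_{i,j}\frac{|\mu_i-\mu_j|}{\eta}|B_{ij}|^2,\qquad
\tn{B}_M^2=\|B\|_\F^2+[B]_M^2 .
\end{equation*}
These quantities are invariant under transposition and complex conjugation.
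Under the trace pairing, the norm dual to $\|\cdot\|_M$ is $\eta\tn{\cdot}_M$.
At a regular configuration,
\begin{equation}\label{eq:compare}
\|B\|_M\le\|B\|_\F/\eta,\qquad \|B\|_\F\lesssim\sqrt\eta\,\|B\|_M,\qquad \tn{B}_M\lesssim\|B\|_\F/\sqrt\eta .
\end{equation}
For $\xi=(E,Z)$, let $\dot G=X^\top Z+Z^\top X$ and $\dot P=Z^\top QX+X^\top QZ+X^\top EX$.
The \emph{local norm} is
\begin{equation*}
\|\xi\|_\omega^2=\|E\|_Q^2+\|\dot G\|_G^2+\|\dot P\|_P^2+\|Z\|_\F^2/\eta .
\end{equation*}
It comes from an inner product that is continuous in $\omega$, and $\|\xi\|_\F\lesssim\sqrt\eta\,\|\xi\|_\omega$.
Norms of derivatives and eigenvalues of Hessians refer to this inner product.
At a split configuration it is invariant under the sign symmetries, so the decomposition in Lemma~\ref{lem:split}(b) is orthogonal for it too.

\begin{lemma}\label{lem:analytic}
Let $\omega$ be regular, and let $\xi\in\cE$ with $\|\xi\|_\omega$ small.
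\begin{enumerate}
\item The pair $\omega+\xi$ is a configuration with simple spectra.
Each eigenvalue moves by less than $\eta/2$, and each spectral projector moves by $\lesssim\|\xi\|_\omega$.
\item With respect to $\|\cdot\|_\omega$, we have $\|\D^kz(\omega+\xi)\|\lesssim\eta$ for $k=1,2,3$.
\item If $\omega+\xi$ is regular, then $\|v\|_\omega\lesssim\|v\|_{\omega+\xi}\lesssim\|v\|_\omega$ for all $v\in\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Allow $\xi$ to be complex, regarding $G$ and $P$ as polynomials in $\omega$.
Their terms of order at least two in $\xi$ have Frobenius norm $\lesssim\eta\|\xi\|_\omega^2$.
By~\eqref{eq:compare}, each $M\in\{\iota Q,G,\iota P\}$ therefore changes by a matrix $B$ with $\|B\|_M\le1/8$.

Let $\Delta_i=\eta I+|M-\mu_iI|$.
Since $(\eta+|\mu_j-\mu_i|)(\eta+|\mu_k-\mu_i|)\ge\eta(\eta+|\mu_j-\mu_k|)$, every matrix $C$ satisfies
\begin{equation}\label{eq:scaled}
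\|\Delta_i^{-1/2}C\Delta_i^{-1/2}\|_2\le\|C\|_M .
\end{equation}
On the circle $|y-\mu_i|=\eta/2$ we have $|y-\mu_j|\ge(\eta+|\mu_j-\mu_i|)/4$ for all $j$.
The Neumann series gives $\|\Delta_i^{1/2}(yI-M-B)^{-1}\Delta_i^{1/2}\|_2\le8$ there.
Hence the circle encloses exactly one eigenvalue of $M+B$.
Its Riesz projector $\Pi_i'$ is holomorphic in $\xi$ and satisfies
\begin{equation}\label{eq:riesz}
\|\Delta_i^{1/2}\Pi_i'\Delta_i^{1/2}\|_2\le4\eta,\qquad \|\Pi_i'\|_2\le4 .
\end{equation}
As $|\mu_i|>1/\kappa\ge\eta$, each coordinate of $z$ extends holomorphically and changes by at most $\kappa\eta$.
Cauchy's estimates on a ball of half the radius prove (a) and (b).

For (c), let $\mu_i'$ and $u_i'$ be the new eigenvalues and eigenvectors.
From~\eqref{eq:riesz} and $\Delta_i\preceq\Delta_j+|\mu_i-\mu_j|I$ we get $\|\Delta_i^{1/2}u_i'\|^2\le4\eta$ and $\|\Delta_i^{1/2}u_j'\|^2\le5(\eta+|\mu_i'-\mu_j'|)$.
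By~\eqref{eq:scaled},
\begin{equation*}
|u_i'^*Cu_j'|^2\le20\,\eta(\eta+|\mu_i'-\mu_j'|)\,\|C\|_M^2,
\end{equation*}
so $\|C\|_{M+B}\le5n\|C\|_M$.
Moving the base point changes the matrices $\dot G$ and $\dot P$ of $v$ by $\lesssim\eta\|v\|_\omega$ in the Frobenius norm.
Thus $\|v\|_{\omega+\xi}\lesssim\|v\|_\omega$.
In particular $\|\xi\|_{\omega+\xi}$ is small, and we may exchange the two points.
\end{proof}

\subsection{An Error Bound for Critical Points}

Let $d\in\R^\nu$ and $0<\delta<1$.
Sort the entries of $d$ together with $0$, and break the list wherever consecutive values differ by more than $\delta$.
Number the resulting \emph{clusters} $0,\dots,m$, so that cluster $0$ contains the value $0$.
Let $\cI_a$ be the set of positions whose entries lie in cluster $a$.

\begin{proposition}\label{prop:error}
Let $\omega$ be regular and $\|\D h_d(\omega)\|\le\zeta\eta$, with $\zeta/\delta$ small.
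Then there is $\xi\in\cE$ with $\|\xi\|_\omega\lesssim\zeta/\delta$ such that $\omega+\xi$ is split along $\cI_1,\dots,\cI_m$.
\end{proposition}

\begin{proof}
\textit{Step 1: Find an almost commuting matrix.}
For $M\in\{Q,G,P\}$, let $D_M=\sum_id_iu_iu_i^*$, using the part of $d$ that belongs to $M$.
This matrix is real symmetric and commutes with $M$.
First-order perturbation theory gives
\begin{equation*}
\D h_d(\omega)[(E,Z)]=\tr(D_QQ^{-1}E)+\tr(D_GG^{-1}\dot G)-\tr(D_PP^{-1}\dot P).
\end{equation*}
By the hypothesis and duality, this functional also equals
\begin{equation*}
\tr(N_QE)+\tr(N_G\dot G)-\tr(N_P\dot P)+2\,\tr(N_0^\top Z),\qquad \tn{N_M}_M\le\zeta,\quad\|N_0\|_\F\le\zeta\sqrt\eta,
\end{equation*}
where all four matrices are real and $N_M$ has the symmetry type of $M$.
Put $S_M=D_MM^{-1}-N_M$.
Comparing the coefficients of $E$ and $Z$ yields
\begin{equation*}
S_Q=XS_PX^\top,\qquad XS_G-QXS_P=N_0 .
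\end{equation*}
Let $U=XG^{-1/2}$, and define the symmetric matrix $T=G^{1/2}S_GG^{1/2}$.
Then
\begin{align*}
T-D_G&=-G^{1/2}N_GG^{1/2},\\
T-D_P&=-PN_P+X^\top N_0+G^{1/2}[G^{1/2},N_G],\\
UTU^\top-D_Q&=-QN_Q+N_0X^\top .
\end{align*}
Since $|\sqrt{\mu_i}-\sqrt{\mu_j}|^2\le|\mu_i-\mu_j|$, we have
\begin{equation}\label{eq:sqrt}
\|[G^{1/2},B]\|_\F\le\sqrt\eta\,[B]_G .
\end{equation}
With~\eqref{eq:compare}, it follows that
\begin{equation}\label{eq:T}
\tn{T-D_G}_G+\tn{T-D_P}_P+\tn{UTU^\top-D_Q}_Q\lesssim\zeta .
\end{equation}

\textit{Step 2: Pass to projectors.}
If $\Theta_t$ is the spectral projector of $M$ for $(t,\infty)$, then
\begin{equation}\label{eq:layer}
[B]_M^2=\frac1\eta\int_\R\|[\Theta_t,B]\|_\F^2\,\mathrm dt .
\end{equation}
For Hermitian $A$, $A'$ and an $L$-Lipschitz function $\chi$, expansion in eigenbases gives $\|\chi(A)C-C\chi(A')\|_\F\le L\|AC-CA'\|_\F$.
Taking $C=I$, and then $A'=A$ and $C=\Theta_t$, we obtain
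\begin{equation}\label{eq:lip}
\tn{\chi(A)-\chi(D_M)}_M\le L\,\tn{A-D_M}_M .
\end{equation}
Choose $(2/\delta)$-Lipschitz functions $\chi_a$ that equal $1$ within $\delta/4$ of cluster $a$ and $0$ within $\delta/4$ of the other clusters.
By~\eqref{eq:T}, every eigenvalue of $T$ and of $UTU^\top$ lies within $\delta/4$ of a cluster.
Hence $\Pi_a=\chi_a(T)$ and $\tilde\Pi_a=\chi_a(UTU^\top)$ are two complete families of orthogonal projectors.
They satisfy $\tilde\Pi_aU=U\Pi_a$, and $\tilde\Pi_a=U\Pi_aU^\top$ for $a\ge1$.
By~\eqref{eq:T} and~\eqref{eq:lip},
\begin{equation}\label{eq:Pi}
\tn{\Pi_a-\chi_a(D_G)}_G+\tn{\Pi_a-\chi_a(D_P)}_P+\tn{\tilde\Pi_a-\chi_a(D_Q)}_Q\lesssim\zeta/\delta .
\end{equation}
In particular, $[\Pi_a]_G$, $[\Pi_a]_P$, and $[\tilde\Pi_a]_Q$ are $\lesssim\zeta/\delta$.

\textit{Step 3: Delete the off-diagonal blocks.}
Let $\mathcal P$ take the block-diagonal part with respect to these projectors, and set $\xi=(E,Z)=(\mathcal PQ-Q,\mathcal PX-X)$.
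For an orthogonal projector $\Pi$, the Leibniz rule in~\eqref{eq:layer} gives $\tn{C\Pi}_M\le(1+[\Pi]_M)\tn{C}_M$.
By duality, $\|\Pi B\|_M\le(1+[\Pi]_M)\|B\|_M$.
The definitions also give $\|[\Pi,M]\|_M\le[\Pi]_M$.
Since $M-\mathcal PM=\sum_a\Pi_a[\Pi_a,M]$, with $\tilde\Pi_a$ in place of $\Pi_a$ for $M=Q$, we conclude that
\begin{equation}\label{eq:pinch}
\|M-\mathcal PM\|_M\lesssim\zeta/\delta\qquad\text{for }M\in\{Q,G,P\}.
\end{equation}
Moreover, $\mathcal PX=U\mathcal P(G^{1/2})$.
Thus~\eqref{eq:sqrt}, \eqref{eq:pinch}, and~\eqref{eq:compare} give $\|\xi\|_\F\lesssim\sqrt\eta\,\zeta/\delta$.

Let $P^0=(\mathcal PX)^\top(\mathcal PQ)(\mathcal PX)$.
In the expansion of $P=(\mathcal PX-Z)^\top(\mathcal PQ-E)(\mathcal PX-Z)$, the terms linear in $\xi$ have zero diagonal blocks.
Hence both $\mathcal PP-P^0$ and $P^0-P-\dot P$ have Frobenius norm $\lesssim\eta(\zeta/\delta)^2$.
By~\eqref{eq:compare} and~\eqref{eq:pinch}, $\|\dot P\|_P\lesssim\zeta/\delta$.
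The same argument applies to $G$, and so $\|\xi\|_\omega\lesssim\zeta/\delta$.

By Lemma~\ref{lem:analytic}(a), the block-diagonal configuration $\omega+\xi$ has simple spectra, so each of its eigenvectors lies in one block.
The $i$-th eigenvector is close to $u_i$ up to a phase.
By~\eqref{eq:Pi}, its block is the cluster of $d_i$.
\end{proof}

Applying the error bound near a critical point rules out weak curvature.

\begin{proposition}\label{prop:gap}
Let $\omega$ be regular and split along $\cI$.
Every nonzero eigenvalue of $\D^2h_\cI(\omega)$ has modulus at least $\eta/\Lambda$.
\end{proposition}

\begin{proof}
Let $v$ be a unit eigenvector with eigenvalue $\mu\eta\ne0$, and let $t\downarrow0$.
The point $\omega+tv$ is regular, and $\D h_\cI$ has norm $(|\mu|t+o(t))\eta$ there.
Proposition~\ref{prop:error} with $\delta=1/2$ and Lemma~\ref{lem:split}(a) provide a critical point $\omega+tv+\xi_t$ with $\|\xi_t\|_\omega\le\Lambda|\mu|t+o(t)$.
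Therefore
\begin{equation*}
0=\D h_\cI(\omega+tv+\xi_t)[v]=\mu\eta\,(t+\langle v,\xi_t\rangle_\omega)+O(t^2).
\end{equation*}
This forces $t\le\Lambda|\mu|t+o(t)$, and hence $|\mu|\ge1/\Lambda$.
\end{proof}

\section{From Semidefinite Hessians to Valid Cuts}
\label{sec:valid}

This section shows that a cut with a positive semidefinite Hessian at one regular split configuration is valid.
The statement is qualitative, so no estimate is needed for the maps in its proof.
We first deform the square case to a linear model.

\subsection{Deformation of the Square Case}

Fix an orthogonal form $K$ congruent to $P$.
Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, and let $\mathcal S_K$ be the subspace of those commuting with $K$.
The map $\pi H=(H+KHK^\top)/2$ is the orthogonal projection of $\R^{p\times p}$ onto the commutant of $K$.
Every form congruent to $P$ is orthogonally congruent to $Ke^A$ for some $A\in\mathcal S_K$.

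\begin{lemma}\label{lem:deform}
There is a smooth map $\mathcal S_K\times\mathcal S\to\mathcal S$, $(A,H)\mapsto\tilde H$, bijective in $H$ for each $A$, such that $\tilde H$ is orthogonally similar to $H$ and
\begin{equation*}
\lambda\bigl(e^{\tilde H/2}Ke^Ae^{\tilde H/2}\bigr)=\lambda\bigl(Ke^{A+\pi H}\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Write $B*F=BF+FB^\top$ and $\eu(F)=\frac12F\log(F^\top F)$.

\textit{Step 1: An infinitesimal identity.}
In an eigenbasis of a form $F$ with eigenvalues $x_i$, define $\Omega(F,H)_{ij}=k(x_i,x_j)H_{ij}$, where
\begin{equation*}
k(x,y)=\frac1{x-y}\Bigl(x+y-2xy\,\frac{\log|x|-\log|y|}{x-y}\Bigr).
\end{equation*}
Replacing $\log|x|$ by $\frac12\log x^2$ extends $k$ holomorphically to all pairs off the imaginary axis, including $x=y$.
A double Cauchy integral then shows that $\Omega$ is smooth.
It is real and skew-symmetric, since $k(y,x)=-k(x,y)$ and $k(-x,-y)=k(x,y)$.
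The divided-difference formula for the derivative of $x\log|x|$ gives
\begin{equation}\label{eq:infinitesimal}
\D\eu(F)[H*F]-H*\eu(F)=(H+\Omega(F,H))*F .
\end{equation}
Indeed, after multiplication by $\iota$, both sides have the entries $2x_ix_jH_{ij}(\log|x_i|-\log|x_j|)/(x_i-x_j)$.

\textit{Step 2: Integrate.}
Put $F_t=e^{tH/2}Fe^{tH/2}$, $\Omega_t'=\Omega(F_t,H)$, and $u=[H/2,\cdot\,]$.
By~\eqref{eq:infinitesimal},
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\bigl(e^{-tH/2}\eu(F_t)e^{-tH/2}\bigr)=\frac12(H+e^{-tu}\Omega_t')*F .
\end{equation*}
Let $q_t(u)=\sinh(tu)/\sinh u$, so that $e^{-tu}=q_{1-t}(u)+e^{-u}q_t(u)$.
Since $q_t$ is even, the matrices
\begin{equation*}
\Omega_0(F,H)=\frac12\int_0^1q_{1-t}(u)\Omega_t'\,\mathrm dt,\qquad
\Omega_1(F,H)=\frac12\int_0^1q_t(u)\Omega_t'\,\mathrm dt
\end{equation*}
are skew-symmetric.
They are smooth, orthogonally equivariant, and zero for $H=0$.
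Integration yields
\begin{equation}\label{eq:integrated}
\eu(F_1)=e^{H/2}\bigl(\eu(F)+\Omega_0*F\bigr)e^{H/2}+(H/2+\Omega_1)*F_1 .
\end{equation}

\textit{Step 3: Rescale.}
For $s\in[0,1]$, define orthogonal matrices $O_s$ and $R_s$ by $O_0=R_0=I$ and
\begin{equation*}
\dot O_s=s^{-1}\Omega_0(Q_s,sH)O_s,\qquad \dot R_s=-s^{-1}\Omega_1(Q_s,sH)R_s,\qquad Q_s=O_sKe^{sA}O_s^\top .
\end{equation*}
The coefficients are smooth at $s=0$, and the solutions exist on $[0,1]$ by compactness.
We have $s\dot Q_s=\eu(Q_s)+\Omega_0*Q_s$.
By~\eqref{eq:integrated}, the form $Y_s=R_s^\top e^{sH/2}Q_se^{sH/2}R_s$ solves $s\dot Y_s=\eu(Y_s)$.
If $Y_1=K'e^C$ is the polar decomposition, uniqueness gives $Y_s=K'e^{sC}$ on $(0,1]$.
Letting $s\to0$ shows that $K'=K$ and
\begin{equation*}
KC=KA+(H/2+\Omega)*K
\end{equation*}
for a skew-symmetric $\Omega$.
Multiplying by $K^\top$ and taking symmetric parts gives $C=A+\pi H$.

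Set $H_s=O_s^\top HO_s$ and $\tilde H=H_1$.
The spectral identity follows.
By equivariance, $\dot H_s=[H_s,s^{-1}\Omega_0(Ke^{sA},sH_s)]$.
This isospectral equation is solvable in both time directions, so $H\mapsto\tilde H$ is bijective.
\end{proof}

\subsection{The Linear Model}

Let $\mathcal L$ be the space of triples $(M_1,M_2,M_3)\in\mathcal S_K\times\mathcal S\times\mathcal S_K$ with $M_1+\pi M_2+M_3=0$.
The eigenvalues of $M_2$ form one decreasing run.
Those of $M_1$ and of $M_3$ form two runs each, one for each eigenspace of $\iota K$.

\begin{lemma}\label{lem:linear}
Let $\psi:\mathcal L\to\R$ be the sum of the eigenvalues in a fixed set of positions, and let $s=\pm1$.
Suppose that at some point the selected eigenvalues differ from the unselected ones in the same run, $\D\psi=0$, and $s\D^2\psi\succeq0$.
Then $s\psi\ge0$ on $\mathcal L$.
\end{lemma}

\begin{proof}
The sum of all eigenvalues is zero.
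Passing to the complementary positions if necessary, we assume $s=1$.
The condition $\D\psi=0$ says that the selected spectral subspaces of the three matrices are one subspace $V$, which is $K$-invariant.

Put $\mathcal H_2=\mathrm{Hom}(V,V^\perp)$ and $\mathcal H_1=\mathcal H_3=\pi\mathcal H_2$.
The operator $L_jx=xM_j-M_jx$ is self-adjoint and invertible on $\mathcal H_j$.
Let $\mathcal N_j$ be its negative spectral subspace.
In the direction $\dot M_j=x_j+x_j^\top$, with $x_j\in\mathcal H_j$ and $x_1+\pi x_2+x_3=0$, the second derivative of $\psi$ is $2\sum_j\langle x_j,L_j^{-1}x_j\rangle$.
Hence $(x_1,x_2,x_3)\mapsto x_1+\pi x_2+x_3$ is injective on $\mathcal N_1\times\mathcal N_2\times\mathcal N_3$.
Its adjoint
\begin{equation}\label{eq:onto}
\mathcal H_1\to\mathcal N_1\times\mathcal N_2\times\mathcal N_3,
\end{equation}
which consists of the three orthogonal projections, is onto.
It remains onto after complexification.

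Let $\mathcal Y$ be the projective variety of complex subspaces $W=W_+\oplus W_-$, where $W_\pm$ lie in the two eigenspaces of $\iota K$ and have the same dimensions as the parts of $V\otimes\mathbb C$.
A run with eigenvectors $u_1,u_2,\dots$ determines the flag $\mathcal F_i=\mathrm{span}\{u_l:l\ge i\}$.
If its selected positions are $i_1<\dots<i_r$, consider the Schubert conditions
\begin{equation}\label{eq:schubert}
\dim(W\cap\mathcal F_{i_k})\ge r-k+1,\qquad k=1,\dots,r .
\end{equation}
The graph of $x\in\mathcal H_j\otimes\mathbb C$ satisfies the conditions for $M_j$ whenever $x\perp\mathcal N_j$.
Indeed, such an $x$ maps each selected eigenvector into the span of later eigenvectors of its run.

Now move the flags of $M_j$ by a complex matrix $g_j$ near $I$ that commutes with $K$ if $j\ne2$.
We seek $x\in\mathcal H_1\otimes\mathbb C$ such that the graph coordinate of $g_j^{-1}\mathrm{graph}(x)$ is orthogonal to $\mathcal N_j$ for each $j$.
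At $g_j=I$ this system is the surjective map~\eqref{eq:onto}, so the implicit function theorem solves it.
Thus the tuples of flags for which some $W\in\mathcal Y$ satisfies all conditions~\eqref{eq:schubert} include a nonempty open set.
They form a Zariski closed set, because $\mathcal Y$ is projective.
A product of flag varieties is irreducible, so such a $W$ exists for every tuple.

Apply this to the flags of an arbitrary $(M_1',M_2',M_3')\in\mathcal L$, and let $\Pi_W$ be the orthogonal projector onto $W$.
By~\eqref{eq:schubert} and the minimax principle, $\tr(\Pi_WM_j')$ is at most the sum of the selected eigenvalues of $M_j'$.
Since $\Pi_W$ commutes with $K$, these three traces add up to zero.
Hence $\psi\ge0$.
\end{proof}

\subsection{The General Case}

\begin{proposition}\label{prop:valid}
Let $\omega$ be regular and split along $\cI$, and let $s=\pm1$.
If $s\D^2h_\cI(\omega)\succeq0$, then $s\ell_\cI$ is valid.
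\end{proposition}

\begin{proof}
For any configuration, choose orthonormal coordinates in which $X=\left[\begin{smallmatrix}X'\\0\end{smallmatrix}\right]$ with $X'$ square, and let $Q'$ be the leading $p\times p$ block of $Q$.
Then $X'^\top Q'X'=P$.
Put $\alpha'=\lambda(Q')$.

At $\omega$, the subspace $W_1\subseteq\R^p$ is invariant under both $Q$ and $Q'$.
Multiplying $Q|_{W_1}$ by a scalar near $1$ preserves regularity and the splitting.
By Proposition~\ref{prop:gap} and continuity, it also preserves the semidefiniteness of the Hessian.
We may therefore assume that the eigenvalues of $Q|_{W_1}$ are simple eigenvalues of $Q'$.
Let $\mathcal J$ and $\mathcal J'$ be their positions in $\alpha$ and $\alpha'$.
On all of $\cM$, write
\begin{equation*}
h_\cI=\psi_1+\psi_2,\qquad \psi_1=\sum_{i\in\mathcal J}\alpha_i-\sum_{i\in\mathcal J'}\alpha_i' .
\end{equation*}
Then $\psi_2$ depends only on the square configuration $(Q',X')$.

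\textit{Step 1: Show that $s\psi_2\ge0$.}
Take a smooth curve of square configurations through the base point.
After a smooth orthogonal change of coordinates, which does not affect $\psi_2$, the subspace $W_1$ is $Q'$-invariant along the curve.
Extend the curve to $\cM$ by keeping the other blocks of $Q$ fixed.
Then $W_1$ stays $Q$-invariant, and $\psi_1=0$ along the curve.
Hence $\D\psi_2=0$ and $s\D^2\psi_2\succeq0$ at the base point.

By Lemma~\ref{lem:deform}, every square configuration equals $(Ke^A,e^{\tilde H/2})$ for some $(A,H)$, up to orthogonal changes of coordinates on both sides.
This smooth parametrization pulls $\psi_2$ back to a sum of selected eigenvalues of $(A,H,-A-\pi H)\in\mathcal L$.
Lemma~\ref{lem:linear} gives $s\psi_2\ge0$ everywhere.

\textit{Step 2: Show that $s\psi_1\ge0$.}
There is nothing to prove if $k:=n-p$ is zero.
Otherwise, perturb only the blocks of $Q$ that couple $W_1$ with the last $k$ coordinates.
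This leaves $\psi_2$ unchanged.
Let $x>0$ be an eigenvalue of $Q|_{W_1}$ with unit eigenvector $u$, and let $R$ be the trailing $k\times k$ block of $(xI-\iota Q|_{W_0})^{-1}$.
Under a perturbation $E$, the second-order change of $\log x$ is $y^*Ry/x$, where $y=\iota Eu$.
We can prescribe $y$ freely, in $\R^k$ if $\varrho=1$ and in $\mathbb C^k$ if $\varrho=-1$, while $E$ annihilates the eigenvectors of $Q|_{W_1}$ other than $u$ and $\bar u$.
For $\varrho=-1$, the eigenvalue $-x$ makes the same contribution as $x$.
Thus $sR\succeq0$.

The matrix $R$ is the inverse of a Schur complement, because $x$ is a simple eigenvalue of $Q'$.
Hence $sR\succ0$.
Suppose that $x$ is the $i$-th largest eigenvalue of $Q'$.
By additivity of inertia, it is the $i$-th largest eigenvalue of $Q$ if $s=1$, and the $(i+k)$-th largest if $s=-1$.
Cauchy's interlacing theorem gives $\alpha_i\ge\alpha_i'$ in the first case and $\alpha_{i+k}\le\alpha_i'$ in the second, on all of $\cM$.
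The same argument applied to $-Q$ treats the negative eigenvalues.
Summing gives $s\psi_1\ge0$.
\end{proof}

\section{The Trust-Region Method}
\label{sec:method}

We first show that an approximate second-order critical point yields an exact valid cut.
We then follow a line segment in $\cW$ by trust-region steps.

\subsection{Certificates}

Let $z=z(\omega)$, $c\in\cW$, and $r=\|z-c\|>0$.
Define the unit vector $d$ by $\ell_d=\langle z-c,\cdot\,\rangle/r$.
The entries of $d$ and the value $0$ bound at most $\nu$ consecutive open intervals.
Let the $j$-th interval have length $g_j$ and contain the point $y_j$.
Put $\ell^{(j)}=\ell_{\{i:\,d_i>y_j\}}$ if $y_j>0$, and $\ell^{(j)}=-\ell_{\{i:\,d_i<y_j\}}$ if $y_j<0$.
Then $\ell_d=\sum_jg_j\ell^{(j)}$.
The \emph{leading cut} is an $\ell^{(j)}$ that maximizes $g_j\ell^{(j)}(z-c)$.
This maximum is at least $r/\nu$, while $g_j\le1$ and $|\ell^{(j)}(z-c)|\le\sqrt\nu\,r$.
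The leading cut therefore satisfies
\begin{equation}\label{eq:leading}
g_j\ge\nu^{-3/2},\qquad \ell^{(j)}(z-c)\ge r/\nu .
\end{equation}

\begin{proposition}\label{prop:certificate}
There is $\zeta_0=1/\Lambda$ with the following property.
Suppose that $\|z\|_\infty\le\log(\kappa/2)$, that all eigenvalue gaps of $Q$, $G$, $P$ exceed $2\eta$, and that $\eta/r$ is small.
If $\|\D h_d(\omega)\|\le\zeta_0\eta$ and no eigenvalue of $\D^2h_d(\omega)$ is below $-\zeta_0\eta$, then the leading cut $\ell$ is valid and $\ell(c)\le-r/(2\nu)$.
\end{proposition}

\begin{proof}
Write $\ell=s\ell_\cI$.
Let $\delta<\nu^{-3/2}$ be a small power of $n\kappa$, fixed below, and put $\zeta_0=\delta^2$.
Proposition~\ref{prop:error} gives $\omega^0$, split along the clusters $\cI_1,\dots,\cI_m$ of $d$, with $\|\omega^0-\omega\|_\omega\lesssim\delta$.
It is regular by Lemma~\ref{lem:analytic}(a).
By~\eqref{eq:leading}, $\cI$ is a union of some of these clusters, so $\omega^0$ is also split along $\cI$.
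Lemmas~\ref{lem:split}(a) and~\ref{lem:analytic}(b) give $|\ell(z)|\lesssim\eta$.
Together with~\eqref{eq:leading}, this proves $\ell(c)\le-r/(2\nu)$.

Suppose that $\ell$ is not valid.
By Propositions~\ref{prop:valid} and~\ref{prop:gap}, $s\D^2h_\cI(\omega^0)$ has an eigenvalue at most $-\eta/\Lambda_1$.
By Lemma~\ref{lem:split}(b) and~(c), a corresponding eigenvector $v$ can be chosen in a single $\cE_{ab}$, where cluster $a$ belongs to $\cI$ and cluster $b$ does not.

Choose a value $t_e$ in each cluster $e$, with $t_0=0$, and let $d'$ equal $t_e$ on $\cI_e$.
Then $\|d-d'\|_\infty\le\nu\delta$ and $s(t_a-t_b)\ge\nu^{-3/2}$.
Lemma~\ref{lem:split}(c) gives
\begin{equation*}
\D^2h_{d'}(\omega^0)[v,v]=(t_a-t_b)\,\D^2h_\cI(\omega^0)[v,v]\le-\frac{\eta\,\|v\|_{\omega^0}^2}{\nu^{3/2}\Lambda_1}.
\end{equation*}
We now replace $d'$ by $d$ and $\omega^0$ by $\omega$.
By Lemma~\ref{lem:analytic}(b) and~(c),
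\begin{equation*}
\D^2h_d(\omega)[v,v]\le(-1/\Lambda_2+\Lambda_2\delta)\,\eta\,\|v\|_\omega^2,
\end{equation*}
where $\Lambda_2$ does not depend on $\delta$.
For $\delta\le1/(4\Lambda_2^2)$, this contradicts the hypothesis.
\end{proof}

\subsection{Path Following and Linear Convergence}

Let $\omega$ be $\kappa$-bounded, and let $w\in\cW$ be a target with $\|w\|_\infty\le\log\kappa$.
Put $r_0=\|z(\omega)-w\|$, which we assume to be positive, and $\sigma=\min(r_0,1)/(8n^2)$.

We begin by opening the gaps.
For $M\in\{Q,G,P\}$, let $\Gamma_M=\sum_ik_iu_iu_i^*$, where $k_i$ is the number of positions after $i$ in its run.
First replace $(Q,X)$ by $(B_QQB_Q,B_Q^{-1}XB_P)$, where $B_M=e^{3n\sigma\Gamma_M/2}$.
Then replace $X$ by $Xe^{\sigma\Gamma_G/2}$, using the current $G$.
Call the result $\omega_0$, and put $z_0=z(\omega_0)$.
The first step creates gaps of at least $3n\sigma$ in the runs of $\alpha$ and $\gamma$.
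The second creates gaps of at least $\sigma$ in $\beta$, and by~\eqref{eq:ostrowski} it moves each entry of $\gamma$ by at most $n\sigma$.
Thus all gaps in the runs of $z_0$ are at least $\sigma$, and
\begin{equation}\label{eq:start}
\|z_0-z(\omega)\|_\infty\le\min(r_0,1),\qquad \|\omega_0-\omega\|_\F\lesssim\sigma,\qquad \|z_0-w\|\lesssim\sigma .
\end{equation}
The last bound uses $r_0\le2\sqrt\nu\log\kappa$.

We apply the preceding results with $16\kappa$ in place of $\kappa$.
Choose $\Lambda_0$ so that Lemma~\ref{lem:analytic} holds on the ball of radius $1/\Lambda_0$, with derivative bounds $\Lambda_0\eta$.
Set $\theta=\zeta_0/\Lambda_0$, and let $\tau$ be a sufficiently small power of $n\kappa$.

\begin{algorithm}\label{alg}
Set $t=1$. For $k=0,1,\dots$, put $c=w+t(z_0-w)$ and $r=\|z(\omega_k)-c\|$.
\begin{enumerate}
\item If $r\le t\sigma/8$, set $\omega_{k+1}=\omega_k$ and replace $t$ by $(1-\tau)t$.
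\item Otherwise, set $\eta=\tau t\sigma$, form $d$ from $z(\omega_k)-c$, and solve
\begin{equation*}
\min_{\|\xi\|_{\omega_k}\le\theta}\ m(\xi)=\D h_d(\omega_k)[\xi]+\tfrac12\D^2h_d(\omega_k)[\xi,\xi].
\end{equation*}
If $m(\xi)\le-\zeta_0\theta^2\eta/2$, set $\omega_{k+1}=\omega_k+\xi$.
If not, stop and return the leading cut.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\omega$ be a $\kappa$-bounded configuration, let $w\in\cW$ satisfy $\|w\|_\infty\le\log\kappa$, and let $r_0=\|z(\omega)-w\|>0$.
With $\Lambda=(n\kappa)^{O(1)}$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\|z(\omega_k)-w\|\le\Lambda r_0\,e^{-k/\Lambda},\qquad \|\omega_k-\omega\|_\F\le\Lambda\sqrt{r_0}.
\end{equation}
If $w\in z(\cM)$, the algorithm does not stop, and $\omega_k$ converges to a configuration $\omega_\infty$ with $z(\omega_\infty)=w$.
Otherwise, it stops at some $k$ and returns a valid cut with $\ell(w)\le-\|z(\omega_k)-w\|/\Lambda<0$.
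\end{theorem}

\begin{proof}
\textit{Step 1: The iterates stay near the path.}
We show by induction that $r\le t\sigma/4$.
Initially $r=0$.
Step (a) moves $c$ by $\tau t\|z_0-w\|$, so by~\eqref{eq:start} it preserves the bound.

Consider step (b).
The runs of $c$ have gaps at least $t\sigma$, and $\|c\|_\infty\le1+\log\kappa$.
Hence $\omega_k$ is $8\kappa$-bounded, and its eigenvalue gaps are at least $t\sigma/(16\kappa)>2\eta$.
Also $\eta/r\le8\tau$.
If the step is accepted, Taylor's theorem shows that $h_d$ decreases by at least
\begin{equation*}
\zeta_0\theta^2\eta/2-\Lambda_0\theta^3\eta/6=\zeta_0\theta^2\eta/3,
\end{equation*}
while $z$ moves by at most $\Lambda_0\eta$.
The new distance $r_+$ to $c$ satisfies
\begin{equation*}
r_+^2\le r^2-\tfrac23\zeta_0\theta^2\eta r+\Lambda_0^2\eta^2\le r^2-\tfrac13\zeta_0\theta^2\eta r,
\end{equation*}
because $\tau$ is small.
Thus $r_+\le r-\zeta_0\theta^2\eta/6$, which completes the induction.

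\textit{Step 2: The rate.}
The last inequality allows at most $2/(\zeta_0\theta^2\tau)$ consecutive accepted steps of type (b).
The value $t_k$ of $t$ at iteration $k$ therefore satisfies $t_k\le2e^{-k/\Lambda_1}$.
By~\eqref{eq:start}, $\|z(\omega_k)-w\|\lesssim t_k\sigma$.
Moreover, $\|\omega_{k+1}-\omega_k\|_\F\lesssim\sqrt{t_k\sigma}$.
Summing the geometric series proves~\eqref{eq:rate}.
If the algorithm never stops, the iterates converge.
They are $8\kappa$-bounded, so the limit is a configuration, and its spectral vector is $w$.

\textit{Step 3: Termination.}
If $\|\D h_d(\omega_k)\|>\zeta_0\eta$, a gradient step of length $\theta$ has model value at most $-\zeta_0\theta\eta+\Lambda_0\theta^2\eta/2\le-\zeta_0\theta^2\eta/2$.
If the Hessian has an eigenvalue below $-\zeta_0\eta$, a suitably signed eigenvector of length $\theta$ achieves the same bound.
Thus Proposition~\ref{prop:certificate} applies whenever the algorithm stops.
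The returned cut is valid, and
\begin{equation*}
(1-t)\ell(w)+t\ell(z_0)=\ell(c)\le-t\sigma/(16\nu).
\end{equation*}
Since $\ell(z_0)\ge0$, we obtain $\ell(w)\le-t\sigma/(16\nu)$.
This gives the stated margin and shows that $w\notin z(\cM)$.
\end{proof}

\begin{remark}
The square root in~\eqref{eq:rate} cannot be improved.
Take $Q=\mathrm{diag}(2,1)$ and $X=(1,0)^\top$, and raise $\beta$ from $0$ to $r_0$ while keeping $\alpha$ and $\gamma$.
For small $r_0$, the angle between $X$ and the leading eigenvector of $Q$ must then change from $0$ to order $\sqrt{r_0}$.
\end{remark}

\subsection{Global Solutions on a Fixed Manifold}
\label{sec:fixed}

We now fix $(P,Q)$ and return to problems~\eqref{eq:inverse} and~\eqref{eq:min}.

\begin{theorem}\label{thm:Gq}
Let $X_0\in\Gq(P,Q)$ be given, with $(Q,X_0)$ $\kappa$-bounded, and let $0<\varepsilon\le1/2$.
The following hold with $\Lambda=(n\kappa)^{O(1)}$.
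\begin{enumerate}
\item Let $b\in\R^p$ be weakly decreasing with $\|b\|_\infty\le\log\kappa$.
Within $\Lambda\log(1/\varepsilon)$ iterations one obtains either $X\in\Gq(P,Q)$ with $\|\beta(X)-b\|\le\varepsilon$, or a valid cut with $\ell(\lambda(Q),b,\lambda(P))\le-\varepsilon/\Lambda$.
In the second case, \eqref{eq:inverse} has no solution.
\item Let $\varphi$ be convex on $\R^p$ and $L$-Lipschitz on $\{b:\|b\|_\infty\le1+\log\kappa\}$.
Suppose that~\eqref{eq:min} has a global minimizer $X_*$ with $\|\beta(X_*)\|_\infty\le\log\kappa$.
Then $\Lambda\log^2(1/\varepsilon)$ iterations, together with $\Lambda\log(1/\varepsilon)$ evaluations of $\varphi$ and of a subgradient, yield $X\in\Gq(P,Q)$ with $f(X)\le f(X_*)+L\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textit{a}) Run Algorithm~\ref{alg} with $w=(\lambda(Q),b,\lambda(P))$ until $\|z(\omega_k)-w\|\le\varepsilon/(3\sqrt p)$.
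If it stops earlier, Theorem~\ref{thm:main} gives the cut.
Otherwise, write $\omega_k=(Q_k,X_k)$ and $P_k=X_k^\top Q_kX_k$.
Matching eigenvectors and rescaling them gives real matrices $B$ and $C$ with
\begin{equation*}
Q_k=B^\top QB,\qquad P_k=C^\top PC,\qquad \|\beta(B)\|_\infty,\ \|\beta(C)\|_\infty\le\|z(\omega_k)-w\|.
\end{equation*}
Then $X=BX_kC^{-1}$ lies in $\Gq(P,Q)$, and~\eqref{eq:ostrowski} gives $\|\beta(X)-b\|\le\varepsilon$.

(\textit{b}) Let $\mathcal B$ be the simplex of weakly decreasing vectors with $\|b\|_\infty\le\log\kappa$.
Run the central-cut ellipsoid method~\cite{GLS} from the ball of radius $\sqrt p\log\kappa$.
Each step reduces the volume by a factor $e^{-\Omega(1/p)}$.
If the center $b$ is outside $\mathcal B$, use a facet of $\mathcal B$.
Otherwise, apply (a) with accuracy $\varepsilon/2$.
If it returns a cut, use that cut.
If it returns a point, record the point and use a subgradient of $\varphi$ at $b$; a zero subgradient finishes the proof.

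Let $\mathcal B_u=(1-u)\beta(X_*)+u\mathcal B$, where $u=\varepsilon/\Lambda_1$ and $\Lambda_1$ is large.
Every valid cut satisfies $\ell(\lambda(Q),b',\lambda(P))\ge-2up\log\kappa$ for $b'\in\mathcal B_u$.
By the margin in (a), only subgradient steps can discard points of $\mathcal B_u$.
After $O(p^2\log(p/u))$ steps the ellipsoid has smaller volume than $\mathcal B_u$, so some such step has discarded a point $b'\in\mathcal B_u$.
Its center satisfies $\varphi(b)\le\varphi(b')\le f(X_*)+L\varepsilon/2$.
The point recorded there, and hence the best recorded point, has value at most $f(X_*)+L\varepsilon$.
\end{proof}

\subsection{Specializations}

Horn's additive problem is a limit in which the condition number disappears.

\begin{corollary}
Let $n\ge2$ and $0<\varepsilon\le1/2$.
Let $\alpha,\beta,\gamma\in[-1,1]^n$ be the ordered spectra of some real symmetric matrices and their sum.
From $\alpha,\beta,\gamma$ alone, $n^{O(1)}\log(1/\varepsilon)$ iterations produce real symmetric $A$ and $B$ such that the spectra of $A$, $B$, $A+B$ are entrywise within $\varepsilon$ of $\alpha$, $\beta$, $\gamma$.
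\end{corollary}

\begin{proof}
For $0<s\le1/2$, Lemma~\ref{lem:deform} with $K=I$ shows that $w=s(\alpha,\beta,\gamma)$ is attainable.
Start from $(I,I)$ with $\kappa=3$, and iterate until $\|z(Q,X)-w\|\le s^2$.
Put $A=s^{-1}\log Q$ and $B=s^{-1}\log(XX^\top)$.
The matrix $X^\top QX$ is similar to $e^{sB/2}e^{sA}e^{sB/2}=\exp(s(A+B)+O(s^2))$, with the error in the spectral norm.
All three spectra are therefore within $O(s)$ of their targets.
Take $s$ to be a small constant multiple of $\varepsilon$.
\end{proof}

The stability bound also applies to methods that stay on $\Gq(P,Q)$.
Write $X^{(P,Q)}=P^{-1}X^\top Q$, and let $\mathcal R$ be the Cayley or the polar retraction of~\cite{PG}.

\begin{corollary}\label{cor:retraction}
Let $\varphi$ be convex, and let $X,X_*\in\Gq(P,Q)$ be such that $(Q,X)$ and $(Q,X_*)$ are $\kappa$-bounded.
Let $g\in(0,1]$ be a lower bound for the gaps between distinct eigenvalues of $P$ and between distinct eigenvalues of $Q$.
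For each $0<\rho\le1$, there is a tangent vector $Z$ in the domain of $\mathcal R_X$ with $\|Z\|_\F\le\rho$ and
\begin{equation*}
f(\mathcal R_X(Z))-f(X_*)\le(1-g^2\rho^2/\Lambda)\bigl(f(X)-f(X_*)\bigr).
\end{equation*}
In particular, if $f$ is $C^2$ near a second-order critical point, then that point is a global minimizer.
\end{corollary}

\begin{proof}
Let $t=g^2\rho^2/\Lambda$ with $\Lambda$ large.
The target $w=(1-t)z(Q,X)+tz(Q,X_*)$ satisfies every valid cut.
By Theorem~\ref{thm:main}, it is attained by some $(Q',X')$ at distance $\lesssim\sqrt t$ from $(Q,X)$.

Let $\Pi_x$ and $\Pi_x'$ be the spectral projectors of the isospectral forms $Q$ and $Q'$.
The real matrix $S=\sum_x\Pi_x'\Pi_x$ satisfies $Q'S=SQ$.
Since $\Pi_y'\,\iota(Q'-Q)\Pi_x=(y-x)\Pi_y'\Pi_x$, we have $\|S-I\|_\F\le\|Q'-Q\|_\F/g$.
Its orthogonal polar factor $O_Q$ thus satisfies $Q'=O_QQO_Q^\top$ and $\|O_Q-I\|_\F\lesssim\sqrt t/g$.
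Define $O_P$ in the same way.
Then $Y=O_Q^\top X'O_P$ lies in $\Gq(P,Q)$, and
\begin{equation*}
\beta(Y)=(1-t)\beta(X)+t\beta(X_*),\qquad \|Y-X\|_\F\lesssim\sqrt t/g .
\end{equation*}
By~\cite[Thms.~1 and~3]{PG}, the domains of both retractions contain a ball of radius $1/\Lambda_1$, and their inverses are
\begin{equation*}
Z=2Y(I+X^{(P,Q)}Y)^{-1}+2X(I+Y^{(P,Q)}X)^{-1}-2X\qquad\text{and}\qquad Z=YT-X,
\end{equation*}
where $TY^{(P,Q)}X+X^{(P,Q)}YT=2I$.
These formulas apply when the linear systems are nonsingular, $T$ has its spectrum in the open right half-plane, and $Z$ lies in the domain.
Here $X^{(P,Q)}Y$ and $Y^{(P,Q)}X$ differ from $I$ by $\lesssim\sqrt t/g$.
Hence all these conditions hold, and $\|Z\|_\F\lesssim\sqrt t/g$, which gives $\|Z\|_\F\le\rho$.
Convexity of $\varphi$ proves the inequality.

At a second-order critical point, $f(\mathcal R_X(Z))\ge f(X)-o(\|Z\|_\F^2)$.
Letting $\rho\to0$ gives $f(X)\le f(X_*)$, and every $X_*$ is covered by a large enough $\kappa$.
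\end{proof}

\section{Conclusions and Perspectives}
\label{sec:conclusion}

A point of $\Gq(P,Q)$ with prescribed attainable singular values can be approximated at a global linear rate that is polynomial in the dimension and in the bound $\kappa$, whatever the spectral gaps.
Convex functions of the ordered logarithmic singular values can then be minimized globally.
The argument rests on the error bound of Proposition~\ref{prop:error}.
It shows that near a split configuration there is either strong negative curvature or an exact global inequality.

The results leave three questions open.
First, the dependence on $\kappa$ is polynomial, and we do not know whether it can be made polylogarithmic.
Second, we have neither optimized the exponents nor analyzed rounding errors, and the method has not been tested numerically.
Third, Algorithm~\ref{alg} uses its own norm and varies $P$ and $Q$.
It remains open whether the standard solvers on a fixed $\Gq(P,Q)$, under the canonical-like metric, admit a gap-free polynomial bound for~\eqref{eq:min}.

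\end{document}
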